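# Local goodness-of-fit tests: asymptotic admissibility and the empirical identity process

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* admissibility, empirical identity process, Greenwood statistic, minimax test, nearest neighbours, spacings

*MSC 2020:* Primary 62G10; secondary 62C15, 62G30, 60G55

**Abstract:** Tests of uniformity based on spacings or nearest neighbours are usually ranked by their power against smooth alternatives. Here they are compared with all tests, against all distributions of an i.i.d. sample. We consider one-sided tests that add up a fixed, translation invariant local score over a rescaled sample on a torus, assuming finite null moments and a positive limiting variance. Such a test is called asymptotically admissible if it can be improved only by changes of vanishing null probability. We prove that this holds if and only if the score satisfies an explicit *pooling inequality*. Among sums over a fixed number of consecutive spacings, the admissible ones reduce to sums of a convex function of single spacings; these include the integrals of monotone functions of the *empirical identity process*. No test in the class that is based on overlapping spacings of a fixed order $m\ge2$ is admissible. Neither is any based on a fixed number of nearest neighbours, in any dimension. Finally, Greenwood's test attains the exact asymptotic minimax power against uniform laws on at most $k_n$ intervals, $\sqrt n\ll k_n\ll n$. Separation is measured there by the $L^1$ distance between the identity and the composition of the quantile function with the distribution function.

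## 1. INTRODUCTION

Bibbona, Pistone and Gasparini (2018) composed the empirical quantile function with the empirical distribution function. They called the rescaled deviation of this composition from the identity the *empirical identity process* (EIP). Its total integral is the statistic of Greenwood (1946), and their simulations suggest that tests built on it do well when the data have gaps. This raises the question whether such tests are optimal for anything.

The classical theory is discouraging. Symmetric spacings tests have no asymptotic power against smooth contiguous alternatives (Chibisov (1961), Lockhart (2016)). Greenwood's test is Pitman optimal among sums of functions of single spacings (Sethuraman and Rao (1970)), but spacings of higher order do better (Cressie (1979), Hall (1986), Mirakhmedov (2025)). Bahadur optimality has also been studied within such classes (Zhou and Jammalamadaka (1989)). Sharp comparisons with all tests are available in other settings, such as Gaussian and multinomial models (Ingster and Suslina (2003), Kipnis (2023)). We know of no result that determines which spacings or nearest neighbour tests can be improved against every alternative at once.

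We settle this question for one-sided tests based on a fixed local score, under the moment and nondegeneracy conditions of Section 2. The alternatives and the competing tests are unrestricted. The answer contrasts with the classical ranking. Convex functions of single spacings, and hence monotone integrals of the EIP, give asymptotically admissible tests. Overlapping spacings of a fixed higher order and nearest neighbour scores never do. We then identify a problem about distributions with many separated components for which Greenwood's test is asymptotically minimax, with the exact constant.

Several ingredients are known. The locality assumption is a form of stabilization (Penrose and Yukich (2001)), and asymptotic normality under the null is standard in that theory. Appendix Lemma 2 is a Lévy–Khintchine formula of the kind found in Berg, Christensen and Ressel (1984). Improving a Gaussian test by means of a dual cone is in the spirit of Eaton (1970). Kingman (1964) determined which renewal processes are mixtures of Poisson processes, a question akin to the case $m=1$ of Theorem 2. The prior in Theorem 4 adapts the construction of Widom and Rowlinson (1970); see also Baddeley and van Lieshout (1995).

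## 2. LOCAL STATISTICS, AND THE ADMISSIBILITY THEOREM

Let $X_1,\dots,X_n$ be independent with law $P$ on the torus $\mathbb R^d/\mathbb Z^d$. The null hypothesis is that $P$ is uniform. We write $\mathbb P_P,\mathbb E_P$ for probabilities and expectations, and $\mathbb P_0,\mathbb E_0$ under the null. Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha)$.

Let $x_i=n^{1/d}X_i\in[0,n^{1/d})^d$, and let $\omega_n$ be the periodic extension of the rescaled sample. Let $\eta$ be a unit rate Poisson process on $\mathbb R^d$. Superposition of point configurations is denoted by $+$.

A *local score* is a real, measurable, translation invariant function $\xi(x,\omega)$ of a locally finite set $\omega\subset\mathbb R^d$ and a point $x\in\omega$. It must have a measurable, translation invariant radius $\rho(x,\omega)\in[0,\infty]$ with two properties.

- **(S1)** If $\rho(x,\omega)\le r$ and $\omega'$ agrees with $\omega$ on the closed ball $\mathcal B(x,r)$, then $\rho(x,\omega')\le r$ and $\xi(x,\omega')=\xi(x,\omega)$.
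- **(S2)** $\xi(0,\eta+\delta_0)$ and $\rho(0,\eta+\delta_0)$ have finite moments of all orders.

No continuity is required, and nothing is assumed under the alternatives. The *local statistic* is
$$T_n=\sum_{i=1}^n\xi(x_i,\omega_n),$$
defined arbitrarily on samples with ties. Under the null, $(T_n-a_n)/\sqrt n\Rightarrow N(0,\sigma^2)$ for suitable constants $a_n$ (Appendix Lemma 3). When $\sigma>0$, the *local test* is $\phi_n=1\{T_n>c_n\}$, with $c_n$ chosen so that $\mathbb E_0\phi_n\to\alpha$. Lower tail tests correspond to the score $-\xi$.

In large models one can typically gain power by also rejecting on an event of vanishing null probability (Fan, Liao and Yao (2015), Kock and Preinerstorfer (2019)). A useful notion of admissibility has to disregard such changes. Say that tests $\psi_n$ *dominate* $\phi_n$ if
$$\limsup_n\mathbb E_0\psi_n\le\alpha\qquad\text{and}\qquad\liminf_n\,\inf_P\,(\mathbb E_P\psi_n-\mathbb E_P\phi_n)\ge0,$$
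where the infimum is over all probability measures. Call $\phi_n$ *asymptotically admissible* if every dominating sequence satisfies $\mathbb E_0|\psi_n-\phi_n|\to0$.

Write formally $H(\omega)=\sum_{x\in\omega}\xi(x,\omega)$. Only differences of $H$ between configurations that agree outside a bounded set will occur, and the Appendix shows that they are well defined.

A *batch* is a random finite configuration of the following kind. Choose at random, among finitely many possibilities, a finite list of dyadic cubes, possibly empty or with repetitions. Then place an independent uniform point in each listed cube. The score satisfies the *pooling inequality* if, for all batches $A$ and $B$,
$$\Gamma:=\mathbb E\big[H(\eta+A+A')+H(\eta+B+B')-2H(\eta+A+B)\,\big|\,\eta\big]\ge0\quad\text{a.s.}\tag{1}$$
Here $A',B'$ are copies of $A,B$, and $\eta,A,A',B,B'$ are independent. In words, two batches from the same source must raise the statistic at least as much, on average, as two batches from different sources.

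**Theorem 1.** *For a local score satisfying (S1), (S2) and $\sigma>0$, the following are equivalent.*

*(i) The local test is asymptotically admissible.*

*(ii) The pooling inequality holds.*

*(iii) For every $t>0$ there are priors $\pi_n$ on densities whose mixtures $\mathbb P_{\pi_n}=\int\mathbb P_P\,\pi_n(dP)$ satisfy*
$$\log\frac{d\mathbb P_{\pi_n}}{d\mathbb P_0}=t\,\frac{T_n-a_n}{\sigma\sqrt n}-\frac{t^2}2+o_{\mathbb P_0}(1).$$

*If these conditions fail, there are dominating tests $\psi_n$ and alternatives $P_n$ with $\liminf_n(\mathbb E_{P_n}\psi_n-\mathbb E_{P_n}\phi_n)>0$.*

The proof is deferred to the Appendix. It turns a violation of (1) into a second statistic that is negatively correlated with $T_n$ under the null and has asymptotically nonnegative mean under every $P$. Adding a small multiple of this statistic reduces the noise without reducing the signal.

## 3. SPACINGS, NEAREST NEIGHBOURS AND THE EMPIRICAL IDENTITY PROCESS

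### 3.1. The admissible spacings tests

Let $D_{n,1},\dots,D_{n,n+1}$ be the spacings of a sample in $[0,1]$. For a fixed $m\ge1$ consider
$$T_n=\sum_{i=1}^{n+2-m}h\big((n+1)D_{n,i},\dots,(n+1)D_{n,i+m-1}\big).\tag{2}$$
Call a measurable function *moderate* if it has finite moments of all orders when its arguments are independent standard exponentials. For moderate $h$, the circular version of (2) is a local statistic. The Appendix shows that Theorem 1 also applies to (2) itself.

**Theorem 2.** *Let $h$ be moderate and $\sigma>0$. The test that rejects for large values of (2) is asymptotically admissible if and only if, almost everywhere,*
$$h(y_1,\dots,y_m)=f(y_1)+u(y_1,\dots,y_{m-1})-u(y_2,\dots,y_m),\tag{3}$$
*with $f$ and $u$ moderate and $f$ convex on $(0,\infty)$.*

The terms in $u$ telescope, and they are absent when $m=1$. Up to end terms, an admissible statistic is therefore $\sum_if((n+1)D_{n,i})$ with $f$ convex. The classical choices $y^2$, $-\log y$, $y\log y$ and $|y-1|$ are all admissible.

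Let $R_n^L(t)$ be the largest observation not exceeding $t$, or $0$ if there is none. The lower EIP is $Y_n^L(t)=(n+1)(R^L_n(t)-t)$. If $f(y)=\int_0^y\chi(s)\,ds$, then
$$\sum_{i=1}^{n+1}f\big((n+1)D_{n,i}\big)=(n+1)\int_0^1\chi\big(-Y_n^L(t)\big)\,dt .$$
Thus the admissible statistics with $f(0+)$ finite are, up to constants and end terms, exactly the integrals of nondecreasing functions of $-Y_n^L$.

**Corollary 1.** *Let $m\ge2$ be fixed and let $h=\chi(y_1+\dots+y_m)$ be moderate, with $\sigma>0$. Then the test is asymptotically inadmissible.*

Indeed, (3) forces the mixed differences of $h$ in $y_1$ and $y_m$ to vanish. Then $\chi$ is affine almost everywhere and $\sigma=0$. The corollary covers the logarithmic and quadratic statistics of Cressie (1976, 1979), although the latter is Pitman optimal in its class.

### 3.2. Tests in any dimension

Spacings can be generalized by looking from each observation to its neighbours, or from each location to the sample. For the second approach, let $R_n^*(t)$ be the observation nearest to $t$. Then $Y_n^*(t)=n^{1/d}(R_n^*(t)-t)$ is a multivariate analogue of the EIP, and $|Y_n^*(t)|$ is the rescaled distance from $t$ to the sample.

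**Theorem 3.** *Let $d\ge1$, with distances measured on the torus.*

*(a) Let $\xi(x,\omega)$ be a function of the vectors from $x$ to its $m$ nearest neighbours, with $m$ fixed. If (S2) holds and $\sigma>0$, the local test is asymptotically inadmissible.*

*(b) Let $\chi:[0,\infty)\to\mathbb R$ be nondecreasing, of polynomial growth, and not constant on $(0,\infty)$. The test that rejects for large values of $\int\chi(|Y_n^*(t)|)\,dt$ is asymptotically admissible.*

*(c) Let $\kappa$ be bounded, measurable, even, compactly supported, and not zero almost everywhere. The test that rejects for large values of $\sum_{i\ne j}\kappa(x_i-x_j)$ is asymptotically admissible if and only if the Fourier transform of $\kappa$ is nonnegative.*

Part (a) includes the one-sided tests based on the statistic of Clark and Evans (1954) and on the entropy estimator of Kozachenko and Leonenko (1987). It also includes the sums of powers of nearest neighbour distances of Ebner, Henze and Yukich (2018). Part (b) includes the empty space function at a fixed rescaled radius. By part (c), the upper tail test based on the $K$ function of Ripley (1977) at such a radius is inadmissible. For the role of positive definiteness in the consistency of quadratic spatial tests, see Su et al. (2026).

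## 4. A MINIMAX GOODNESS-OF-FIT TEST

Let $P$ be a law on $[0,1]$ with distribution function $F$ and quantile function $Q(u)=\inf\{t\in[0,1]:F(t)\ge u\}$. The population version of $R_n^L$ is $Q\circ F$, which departs from the identity on the gaps of the support. If these gaps, including those at the two ends, have lengths $\gamma_j$, then
$$\Delta(P):=\int_0^1\big(t-Q(F(t))\big)\,dt=\frac12\sum_j\gamma_j^2 .$$
Its empirical counterpart gives the standardized Greenwood statistic
$$M_n=\sqrt{n+1}\Big(-\int_0^1Y_n^L(t)\,dt-1\Big)=\sqrt{n+1}\Big(\frac{n+1}2\sum_iD_{n,i}^2-1\Big),$$
which is asymptotically standard normal under the null (Moran (1947)).

Let $\mathcal A_n(c)$ be the set of uniform distributions on unions of at most $k_n$ intervals for which $\Delta(P)\ge cn^{-3/2}$.

**Theorem 4.** *Let $c>0$, $k_n/\sqrt n\to\infty$ and $k_n/n\to0$. For all tests $\psi_n$ with $\limsup_n\mathbb E_0\psi_n\le\alpha$,*
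$$\limsup_n\inf_{P\in\mathcal A_n(c)}\mathbb E_P\psi_n\ \le\ \Phi(c-z)\ =\ \lim_n\inf_{P\in\mathcal A_n(c)}\mathbb P_P(M_n>z).$$
*If the minimum power of $\psi_n$ tends to $\Phi(c-z)$, then $\mathbb E_0|\psi_n-1\{M_n>z\}|\to0$.*

The proof is the last one in the Appendix. For comparison, take $\lfloor\sqrt n\rfloor$ equally spaced gaps of length $\sqrt{3c}/n$. This law eventually belongs to $\mathcal A_n(c)$, and $\sup_t|F(t)-t|=O(1/n)$. The power of the Kolmogorov–Smirnov test against it therefore tends to $\alpha$.

The supremum test $d_n$ of Bibbona, Pistone and Gasparini (2018) does not attain the bound either. By their functional limit theorem, its limiting rejection region is invariant under a change of sign of the integrated process. It is therefore not equivalent to $\{M_n>z\}$.

## 5. CONCLUSIONS

For one-sided tests based on a fixed nondegenerate local score, asymptotic admissibility against i.i.d. alternatives is decided by inequality (1). Monotone integrals of the EIP satisfy it, whereas overlapping spacings of a fixed higher order and nearest neighbour scores do not. Theorem 4 gives a precise sense in which integrating the EIP is the best way to detect gaps.

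The results are asymptotic, and we have not quantified the gain available over a particular inadmissible test. They do not cover neighbourhoods whose rescaled size grows with $n$. Nor do they cover dependent alternatives, such as repulsive point processes.

## APPENDIX

Constants $C$ do not depend on $n$ or $P$. We use the inequality of Efron and Stein (1981) in the form $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$. Here $F_i$ is obtained from $F$ by deleting the $i$th observation, with all scalings unchanged.

### Proof of Theorem 1.

Four lemmas are needed. The first two describe the pooling inequality, and the other two describe the distribution of the statistic.

Suppose that $\omega$ and $\omega'$ agree outside a bounded set $\Lambda$. By (S1), the points with $\rho(x,\omega)<\operatorname{dist}(x,\Lambda)$ are the same for both configurations and have the same scores. Define $H(\omega)-H(\omega')$ by summing over the remaining points.

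For $\omega=\eta$, the sum of $1+|\xi|$ over the remaining points has all moments. Indeed, by (S2) and the Mecke formula, the $L^p$ norm of the contribution of a unit cube decays faster than any power of its distance from $\Lambda$. The same conclusion holds for any configuration whose law has a square integrable density with respect to that of $\eta$. This includes $\eta\setminus\Lambda$, and $\eta$ plus finitely many batches. Write $\nabla_xH(\omega)=H(\omega+\delta_x)-H(\omega)$.

At *level* $K\ge1$, cut $\Lambda_K=[-2^{K-1},2^{K-1})^d$ into *cells* of side $2^{-K}$ and volume $v$. Let $N(\omega)$ be the vector of cell counts, $|N|$ its sum, and $\Pi$ the law of $N(\eta)$. Define $g_K\in L^2(\Pi)$ by
$$g_K(N)=\mathbb E\big[H(\eta)-H(\eta\setminus\Lambda_K)\,\big|\,N(\eta)=N\big].$$
Given the counts, the points are independent and uniform in their cells. Hence, if $A$ consists of $N'_c$ independent uniform points in each cell $c$,
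$$\mathbb E\big[H(\eta+A)-H(\eta)\,\big|\,N(\eta)=N\big]=g_K(N+N')-g_K(N).\tag{4}$$

Put $\nabla_cg(N)=g(N+e_c)-g(N)$. Let $a,b$ be the cells containing $x,y$. By (4) and martingale convergence, for almost all $x,y$,
$$\nabla_a\nabla_bg_K(N(\eta))\to\nabla_x\nabla_yH(\eta)\quad\text{a.s. as }K\to\infty.\tag{5}$$

Introduce one variable $s_c$ for each cell, and write $s^N=\prod_cs_c^{N_c}$. Let $\ell_K$ be the linear functional on polynomials with $\ell_K(s^N)=g_K(N)$. Let $I$ be the ideal of polynomials vanishing at $\mathbf 1=(1,\dots,1)$.

**Appendix Lemma 1** *The pooling inequality holds if and only if*
$$\ell_K(s^Np^2)\ge0\quad\text{for all }K,\ N\text{ and }p\in I.\tag{6}$$

*Proof.* Let $K$ be so large that the cubes defining $A$ and $B$ are unions of cells, and put $p_A(s)=\mathbb Es^{N(A)}$. By (4),
$$\mathbb E[\Gamma\mid N(\eta)=N]=\ell_K\big(s^N(p_A-p_B)^2\big).$$
Every $p\in I$ is a multiple of some $p_A-p_B$, as one sees by separating its positive and negative coefficients. So (1) implies (6). The converse follows by martingale convergence. ■

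Let $\mathcal E_K$ be the convex cone of functions $N\mapsto c+\int s^N\mu(ds)$. Here $c$ is real and $\mu$ is a finite positive measure with compact support in the orthant $\{s\ge0\}$.

**Appendix Lemma 2** *Assume (6). Then $g_K$ lies in the $L^2(\Pi)$ closure of $\mathcal E_K$. Moreover, there are a positive semidefinite matrix $\Sigma$ and a measure $\nu$ on $\{s\ge0\}\setminus\{\mathbf 1\}$ such that*
$$\nabla_a\nabla_bg_K(N)=\Sigma_{ab}+\int(s_a-1)(s_b-1)s^N\,d\nu,\tag{7}$$
$$\nabla_a^2\nabla_b^2g_K(N)=\int(s_a-1)^2(s_b-1)^2s^N\,d\nu.\tag{8}$$

*Proof.* We use the following case of Theorem 3.2 of Lasserre (2013). Let $L$ be a linear functional on polynomials with $L(q^2)\ge0$ and $L(s_cq^2)\ge0$ for all $q$ and $c$, and with $|L(s^N)|\le C\,|N|!$. Then $L$ is integration against a measure on the orthant. This measure is unique by Carleman's criterion.

We have $|g_K(N)|\le\|g_K\|_2\,\Pi(N)^{-1/2}\le C^{1+|N|}\sqrt{|N|!}$. So the theorem applies to $q\mapsto\ell_K(p^2q)$ for each $p\in I$, and gives a measure $\mu_p$. By uniqueness, $q^2\mu_p=\mu_{pq}=p^2\mu_q$ for $p,q\in I$. Away from $\mathbf 1$, define
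$$\nu=|s-\mathbf 1|^{-2}\sum_c\mu_{s_c-1}.$$
Then $\mu_p=p^2\nu$ away from $\mathbf 1$.

The bilinear form $\beta(p,q)=\ell_K(pq)-\int pq\,d\nu$ on $I$ satisfies $\beta(p,p)=\mu_p\{\mathbf 1\}\ge0$. Also $\beta(pq,pq)=0$ for $p,q\in I$. By the Cauchy–Schwarz inequality, $\beta$ vanishes on $I^2\times I$. It is therefore a positive semidefinite form, with matrix $\Sigma$, in the gradients of $p$ and $q$ at $\mathbf 1$. Consequently
$$\ell_K(u)=\int u\,d\nu+\tfrac12\sum_{a,b}\Sigma_{ab}\,\partial_a\partial_bu(\mathbf 1),\qquad u\in I^2.$$
Taking $u=s^N-1-N\cdot(s-\mathbf 1)$ gives, for some constant $c_0$ and vector $c_1$,
$$g_K(N)=c_0+c_1\cdot N+\tfrac12N^\top\Sigma N+\int\big(s^N-1-N\cdot(s-\mathbf 1)\big)\,d\nu.\tag{9}$$
This implies (7) and (8).

For any vector $b$, the functions $b\cdot N$ and $(b\cdot N)^2$ are the $L^2$ limits of
$$\frac{e^{\varepsilon b\cdot N}-1}{\varepsilon}\qquad\text{and}\qquad\frac{e^{\varepsilon b\cdot N}+e^{-\varepsilon b\cdot N}-2}{\varepsilon^2}$$
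as $\varepsilon\downarrow0$. So the right side of (9) lies in the closure of $\mathcal E_K$ when the integral is restricted to $\varepsilon<|s-\mathbf 1|<1/\varepsilon$.

On $|s-\mathbf 1|\le1$, the integrand is bounded in absolute value by $|N|^22^{|N|}|s-\mathbf 1|^2$. Formula (9) then shows that $\int_{|s-\mathbf 1|>1}s^Nd\nu$ belongs to $L^2(\Pi)$. Dominated convergence allows us to let $\varepsilon\downarrow0$. ■

Return now to the sample. The *blocks* of level $K$ are the cubes $2^K(j+[0,1)^d)$, $j\in\mathbb Z^d$, contained in $[0,n^{1/d})^d$. They leave out a volume $o(n)$. Let $N^{(j)}$ be their vectors of cell counts. For $u,w\in L^2(\Pi)$ put
$$Z_n(w)=n^{-1/2}\sum_j\big(w(N^{(j)})-\Pi w\big),$$
$$\langle u,w\rangle=\frac{\operatorname{Cov}_\Pi(u,w)}{|\Lambda_K|}-\frac{\operatorname{Cov}_\Pi(u,|N|)\operatorname{Cov}_\Pi(w,|N|)}{|\Lambda_K|^2}.$$

Let $r=n^{1/(20d)}$. Call a point $x$ *good* if the configuration in $\mathcal B(x,r)$ has no ties, has at most $2|\mathcal B(x,r)|$ points, and gives $\rho\le r$ and $|\xi|\le r$ at $x$. Let $G_n$ be the event that all sample points are good. Let $\tilde T_n$ be the sum of the scores of the good points, and put
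$$W_n=n^{-1/2}(\tilde T_n-\mathbb E_0\tilde T_n).$$

In any configuration, a ball of radius $r$ contains at most $Cr^d$ good points, since it is covered by $C$ sets of diameter at most $r$. Adding a point therefore changes $\tilde T_n$ by at most $Cr^{2d}$. The change depends only on the configuration within distance $2r$ of that point.

**Appendix Lemma 3** *Under the null, $\mathbb P_0(G_n)\to1$, the limit $\sigma^2=\lim_K\langle g_K,g_K\rangle$ exists, and*
$$\lim_K\limsup_n\mathbb E_0\big(W_n-Z_n(g_K)\big)^2=0.\tag{10}$$
*For $w\in L^2(\Pi)$ of level $K$, the pair $(W_n,Z_n(w))$ has a centered normal limit with variances $\sigma^2$ and $\langle w,w\rangle$, and covariance $\langle g_K,w\rangle$. Finally, $\sigma=0$ if and only if $\nabla_x\nabla_yH(\eta)=0$ a.s. for almost all $x,y$.*

*Proof.* We use the conditioning method of Le Cam (1958). Consider a region of volume $\tau n$, with $\tau$ bounded away from one. On a configuration of $j$ points in this region, the null sample has density
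$$\frac{\Pr\{\mathrm{Poi}((1-\tau)n)=n-j\}}{\Pr\{\mathrm{Poi}(n)=n\}}=\frac1{\sqrt{1-\tau}}\exp\Big(-\frac{(j-\tau n)^2}{2(1-\tau)n}\Big)+o(1)\tag{11}$$
with respect to $\eta$, uniformly in $j$. The same approximation holds for $n-1$ observations. Together with (S2), it gives $\mathbb P_0(G_n)\to1$.

Splitting the blocks into three nearly equal groups, (11) also gives
$$\mathbb E_0Z_n(w)^2\le C\operatorname{Var}_\Pi(w)/|\Lambda_K|\tag{12}$$
for large $n$, with $C$ absolute. Next apply (11) and the bivariate central limit theorem to a fraction $\tau$ of the blocks. The other blocks contribute $O(1-\tau)$ in mean square. Letting $\tau\uparrow1$ gives $Z_n(w)\Rightarrow N(0,\langle w,w\rangle)$. By (12), $\mathbb E_0Z_n(w)\to0$.

We claim that there are bounded functions $u_K$ with $\|u_K-g_K\|_2\to0$ and
$$\varepsilon_K^2:=\frac1{|\Lambda_K|}\int_{\Lambda_K}\mathbb E\big(\nabla_xH(\eta)-\nabla_x(u_K\circ N)(\eta)\big)^2dx\to0.\tag{13}$$
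Let $x$ be uniform on $\Lambda_K$. By (4), $\nabla_x(g_K\circ N)(\eta)$ is the conditional expectation of $\nabla_xH(\eta)=\nabla_0H(\eta-x)$, given $N(\eta)$ and the cell of $x$.

Approximate $\nabla_0H$ in $L^2$ by a bounded function of the counts in finitely many boxes. With probability tending to one as $K\to\infty$, the value of this function at $\eta-x$ is determined by $N(\eta)$ and the cell of $x$. This proves (13) with $g_K$ in place of $u_K$. Truncating $g_K$ at a sufficiently high level proves the claim.

Put
$$F=\tilde T_n-\sum_ju_K(N^{(j)}),\qquad J_{n,K}=\frac1n\sum_i(F-F_i)^2.$$
For every $P$, the Efron–Stein inequality gives
$$\operatorname{Var}_P\big(W_n-Z_n(u_K)\big)\le\mathbb E_PJ_{n,K}.\tag{14}$$

When $x$ is added to $\eta$, the change in the sum of the good scores equals $\nabla_xH(\eta)$, with two possible exceptions. Some point within distance $r$ of $x$ may fail to be good, before or after the addition. Or some farther point $y$ may have $\rho(y,\eta)\ge|y-x|$. These events have probability $O(r^{-p})$ for every $p$. By Hölder's inequality the two changes differ by $o(1)$ in $L^2$. Applying (11) on balls of radius $2r$, we obtain
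$$\limsup_n\mathbb E_0J_{n,K}\le\varepsilon_K^2.\tag{15}$$
Now (12)–(15) imply (10), which in turn shows that $\langle g_K,g_K\rangle$ is a Cauchy sequence.

For $K'>K$, let $w'$ be the sum of $w$ over the level $K$ sub-blocks of a level $K'$ block. Then $Z_n(w)-Z_n(w')\to0$ in $L^2$. By the definition of $g_{K'}$ and translation invariance, its conditional expectation given the level $K$ counts of one sub-block is $g_K$ plus a constant. Hence $\langle g_{K'},w'\rangle=\langle g_K,w\rangle$. Letting $K'\to\infty$ proves the joint limit.

If $\sigma=0$, the choice $w=g_K$ shows that $\langle g_K,g_K\rangle=0$. Thus $g_K$ is affine in $|N|$, and (5) gives $\nabla_x\nabla_yH=0$. Conversely, if $\nabla_x\nabla_yH=0$, then $g_K$ is affine in $N$. All its slopes equal $\mathbb E\nabla_0H(\eta)$, so $\sigma=0$. ■

The next lemma allows comparisons over all distributions. An alternative is either detected at no asymptotic cost in level, or it merely shifts the null limit.

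**Appendix Lemma 4** *Let $w$ be bounded, put $V_n=(W_n,Z_n(w))$, and let $V$ be its null limit. There are events $C_n$ with $\mathbb P_0(C_n)\to0$ that have the following property. Along any subsequence of laws $P_n$ with $\limsup\mathbb P_{P_n}(C_n)<1$, and for every bounded Lipschitz function $f$,*
$$\mathbb E_{P_n}\big[f(V_n-\mathbb E_{P_n}V_n)\,1_{G_n}\big]-\mathbb P_{P_n}(G_n)\,\mathbb Ef(V)\to0.$$

*Proof.* Regard $P_n$ as a law on the rescaled torus. Consider the following events.

- (C1) Some ball $\mathcal B$ of radius $2r$ contains more than $2|\mathcal B|$ points.
- (C2) The proportion of empty cells in the level $K$ blocks exceeds $e^{-v}+n^{-1/4}$.
- (C3) $J_{n,K}>\varepsilon_K^2+1/K$.

Under every law, the proportion in (C2) has variance $O(1/n)$. For (C3), suppose that
$$nP(\mathcal B)\le3|\mathcal B|\quad\text{for all balls of radius }2r.\tag{16}$$
Deleting a point changes $J_{n,K}$ by at most $Cr^{4d}/n$ times the number of points within distance $2r$ of it. Hence $\operatorname{Var}_PJ_{n,K}\le Cr^{10d}/n\to0$.

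These bounds, (15), and Chernoff's bound on a net of balls show that each of the three events has vanishing null probability for fixed $K$. Let $C_n$ be their union over $K\le K_n$, where $K_n\to\infty$ so slowly that $\mathbb P_0(C_n)\to0$.

Now let $\limsup\mathbb P_{P_n}(C_n)<1$. Then (16) holds eventually, since otherwise (C1) would have probability tending to one along a subsequence. From (C3) and (14),
$$\limsup_n\operatorname{Var}_{P_n}\big(W_n-Z_n(u_K)\big)\le\varepsilon_K^2+1/K.\tag{17}$$

Fix $K$ at least as large as the level of $w$, and put $\lambda_c=nP_n(c)$. From (C2), the average of $e^{-\lambda_c}$ over the cells is at most $e^{-v}+o(1)$. The average of $\lambda_c$ is at most $v+o(1)$. So the average of
$$e^{-\lambda_c}-e^{-v}+e^{-v}(\lambda_c-v)$$
tends to zero. This expression is at least a positive multiple of $\min\{|\lambda_c-v|,|\lambda_c-v|^2\}$. Therefore the average of $|\lambda_c-v|$ tends to zero.

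We can thus construct i.i.d. pairs $(X_i,U_i)$, with $X_i\sim P_n$ and $U_i$ uniform, whose members share a cell with probability $1-o(1)$. Call the other pairs mismatched. Consider the difference between the values of $Z_n(u_K)$, or of $Z_n(w)$, on the two samples.

Deleting pair $i$ changes this difference by $O(n^{-1/2})$. There is no change unless pair $i$ is mismatched, or the block of $U_i$ contains a member of another mismatched pair. This event has probability $o(1)$, since $U_i$ is uniform and independent of the other pairs. By Efron–Stein, the variance of the difference tends to zero. Using (17) and letting $K\to\infty$, we get $V_n-\mathbb E_{P_n}V_n\Rightarrow V$.

It remains to prove asymptotic independence from $G_n$. Let $d_i$ and $d_i'$ be the martingale differences of $f(V_n-\mathbb E_{P_n}V_n)$ and $1_{G_n}$ when the observations are revealed in order. Then $|d_i|\le Cr^{2d}/\sqrt n$. If $X^{(i)}$ is the sample with its $i$th point resampled, then
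$$\mathbb E|d_i'|\le2\Pr\{X\notin G_n,\ X^{(i)}\in G_n\}.$$

On this event, the old or the new $i$th point lies within distance $r$ of the first point of $X$ that is not good. By (16) and Chernoff's bound, the largest number of observations within distance $r$ of an observation has mean at most $Cr^d$. Together with (16) for the new point, this gives $\sum_i\mathbb E|d_i'|\le Cr^d$. The covariance $\sum_i\mathbb E\,d_id_i'$ is therefore $O(r^{3d}/\sqrt n)$, which tends to zero. ■

*Proof of Theorem 1.* Rescale the score so that $\sigma=1$. On $G_n$ we have $\phi_n=1\{W_n>z_n\}$, where $z_n\to z$.

*(ii) implies (iii).* Take $w\in\mathcal E_K$, put $\bar w=w-\Pi w$, and define
$$L_n=\prod_j\big(1+tn^{-1/2}\bar w(N^{(j)})\big).$$
For large $n$, each factor is a positive mixture of the functions $s^{N^{(j)}}$, the constant term corresponding to $s=\mathbf 1$. So $L_n$ is a positive mixture of products $\prod_if(X_i)$, with $f$ a nonnegative step function. After normalizing each nonzero $f$, we see that $L_n/\mathbb E_0L_n$ is the likelihood ratio of a mixture of i.i.d. laws.

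All moments of $w$ are finite, so $\Pi[(1+tn^{-1/2}\bar w)^6]=1+O(1/n)$. Hölder's inequality on three groups of blocks, with (11), gives $\mathbb E_0L_n^2\le C$. By Taylor's formula and (12), $\log L_n-tZ_n(w)$ converges in probability to a constant. Uniform integrability then yields
$$\log(L_n/\mathbb E_0L_n)=tZ_n(w)-\tfrac12t^2\langle w,w\rangle+o_{\mathbb P_0}(1).\tag{18}$$

By Appendix Lemmas 1–3 and (12), we can choose $K$ and $w\in\mathcal E_K$ to make $\limsup_n\mathbb E_0(W_n-Z_n(w))^2$ arbitrarily small. A diagonal sequence gives (iii).

*(iii) implies (i).* Let $L_n$ now denote the likelihood ratio in (iii), and put $\lambda=e^{tz-t^2/2}$. The $L_n$ are uniformly integrable, because their limit has mean one. If $\psi_n$ dominates $\phi_n$, then
$$\mathbb E_0\big[|\phi_n-\psi_n|\,|L_n-\lambda|\big]=\mathbb E_0\big[(\phi_n-\psi_n)(L_n-\lambda)\big]+o(1)\le o(1).\tag{19}$$
The limit law of $L_n$ is continuous, so $\mathbb E_0|\phi_n-\psi_n|\to0$.

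*(i) implies (ii).* Suppose (ii) fails. By Appendix Lemma 1, $\ell_K(s^{N_0}p^2)<0$ for some $K$, $N_0$ and $p\in I$. Define a finitely supported function $w$ by
$$\sum_Nw(N)\Pi(N)s^N=s^{N_0}p(s)^2.$$
This polynomial and its gradient vanish at $\mathbf 1$, so $\Pi w=0$ and $\operatorname{Cov}_\Pi(w,|N|)=0$. Scale $p$ so that $\langle w,w\rangle=1$. Then
$$\langle g_K,w\rangle=\ell_K(s^{N_0}p^2)/|\Lambda_K|=:-\theta<0.$$

For independent Poisson counts with means $vs_c$, the expectation of $w$ is
$$e^{-v\sum_c(s_c-1)}s^{N_0}p(s)^2\ge0.$$
For fixed $N$, the multinomial probability that $N^{(j)}=N$ differs from the Poisson probability with the same means by $O(1/n)$, uniformly in those means. Summing over the blocks gives
$$\mathbb E_PZ_n(w)\ge-Cn^{-1/2}\quad\text{for every }P.\tag{20}$$

Let $\psi_n$ reject on
$$C_n\cup G_n^c\cup\{W_n+2\theta Z_n(w)>z\}.$$
Under the null, $W_n+2\theta Z_n(w)$ is asymptotically standard normal, and its limiting correlation with $W_n$ is $1-2\theta^2<1$. Hence $\mathbb E_0\psi_n\to\alpha$, while $\mathbb E_0|\psi_n-\phi_n|$ has a positive limit.

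Suppose that $\mathbb E_{P_n}\psi_n\le\mathbb E_{P_n}\phi_n-\varepsilon$ along a subsequence. Then $\mathbb P_{P_n}(C_n)\le1-\varepsilon$, and Appendix Lemma 4 applies. Put $q_n=\mathbb P_{P_n}(G_n)$ and $(\mu_n,\mu_n')=\mathbb E_{P_n}V_n$. Since convergence to a continuous distribution function is uniform,
$$1-\mathbb E_{P_n}\phi_n\ge q_n\Phi(z-\mu_n)-o(1),$$
$$1-\mathbb E_{P_n}\psi_n\le q_n\Phi(z-\mu_n-2\theta\mu_n')+o(1).$$
In view of (20), this is a contradiction. So $\psi_n$ dominates $\phi_n$, and (i) fails.

Finally, choose $s\ge0$ with $s^{N_0}p(s)^2>0$, and construct the mixture (18) from $u(N)=s^N$. By Le Cam's third lemma, it shifts $Z_n(w)$ by $t\langle u,w\rangle>0$. The limiting power of $\psi_n$ under this mixture therefore strictly exceeds that of $\phi_n$. This provides the alternatives $P_n$ in the last assertion. ■

*The interval.* For (2), use a circle of length $n+1$, which affects none of the estimates above. The interval and circular statistics differ by $O(m)$ end terms. Add two requirements to $G_n$: there are at least $m$ points within distance $r$ of each end, and the difference of the two statistics is at most $r$ in absolute value.

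These requirements have null probability tending to one, and they depend only on points within distance $r$ of the origin. The last step of Appendix Lemma 4 therefore still applies, with the origin playing the role of a point that is not good when they fail. On $G_n$ the standardized statistics differ by $O(r/\sqrt n)$, so Theorem 1 holds for (2).

### Proof of Theorems 2 and 3.

We begin with a computation. Suppose that $H(\omega)=\int1\{\omega\cap S=\emptyset\}\,\lambda(dS)$ for a positive measure $\lambda$ on a family of sets. Independence gives
$$\Gamma=\int1\{\eta\cap S=\emptyset\}\big(\Pr\{A\cap S=\emptyset\}-\Pr\{B\cap S=\emptyset\}\big)^2\lambda(dS)\ge0.\tag{21}$$

*Proof of Theorem 2.* Telescoping terms do not affect differences of $H$, and an affine $f$ gives $\Gamma=0$. For $f(y)=(y-b)_+$ we have
$$H(\omega)=\int1\{\omega\cap(t,t+b)=\emptyset\}\,dt,$$
so (21) applies. The function $(b-y)_+$ differs from $(y-b)_+$ by an affine function. Every convex $f$ is an affine function plus
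$$\int_{(0,1]}(b-y)_+\,f''(db)+\int_{(1,\infty)}(y-b)_+\,f''(db).$$
Tonelli's theorem and Theorem 1 now prove sufficiency.

For necessity, assume (1), and first let $m\ge2$. The quantity $\nabla_xH(\omega)$ depends only on the $m$ points on either side of $x$. Thus, for cells $a<c<b$, we have $\nabla_a\nabla_bg_K(N)=0$ whenever $N_c\ge m$. Formula (8) at $N=me_c$ gives
$$(s_a-1)(s_b-1)s_c=0\quad\nu\text{-a.e.}$$
Formula (7) then gives $\Sigma_{ab}=0$, and shows that $\nabla_a\nabla_bg_K(N)=0$ as soon as $N_c\ge1$. By (5), $\nabla_x\nabla_yH(\eta)=0$ almost everywhere on the event that a point of $\eta$ separates $x$ from $y$.

By translation invariance take $x=0$, and let $t_{-1}<0<t_1<\dots<t_m$ be consecutive points of $\eta$. Inserting $y\in(t_{m-1},t_m)$ replaces $t_m$ by $y$ among the arguments of $\nabla_0H$, without changing its value. So $\nabla_0H$ does not depend on $t_m$, up to null sets. With $y_i=t_i-t_{i-1}$ for $i\ge2$, its only terms involving $t_m$ are
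$$h(t_1,y_2,\dots,y_m)-h(t_1-t_{-1},y_2,\dots,y_m).$$

Hence differences of $h$ in its first argument do not depend on its last. Let $h'$ be the average of $h$ over an exponential last argument. Then, almost everywhere,
$$h=h'(y_1,\dots,y_{m-1})+h''(y_2,\dots,y_m),$$
with $h'$ and $h''$ moderate. Up to a telescoping term, $h$ equals $(h'+h'')(y_1,\dots,y_{m-1})$. Induction gives (3) for some moderate $f$.

To prove convexity, take two disjoint dyadic intervals of equal length. Let $A$ consist, with equal probabilities, of no point or of one point in each interval. Let $B$ consist of one point in a randomly chosen one of the two intervals. Then (1) states that
$$\mathbb E[\nabla_x\nabla_{x'}\nabla_y\nabla_{y'}H(\eta)\mid\eta]\ge0,$$
where $x,x'$ are uniform in the left interval and $y,y'$ are uniform in the right one.

Suppose that both intervals lie in one spacing $(t,t')$ of $\eta$, and put $x_*=\min(x,x')$ and $y^*=\max(y,y')$. In the fourth difference, a spacing cancels whenever one of the four points lies outside its closure. What remains is
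$$f(t'-t)-f(t'-x_*)-f(y^*-t)+f(y^*-x_*).$$
Shrinking the intervals and using Lebesgue's differentiation theorem, we obtain
$$f(y+a+b)-f(y+a)-f(y+b)+f(y)\ge0$$
for almost all $y,a,b>0$. Integrate against a nonnegative test function of $y$, divide by $ab$, and let $a,b\to0$. This shows that $f''\ge0$ as a distribution, so $f$ agrees almost everywhere with a convex function. ■

*Proof of Theorem 3.* (a) Break ties among neighbours lexicographically, and let $\rho$ be the distance to the $m$th neighbour. We show that (1) forces $\sigma=0$.

Fix $x\ne y$. Almost surely there are $x',y'\in\eta$ such that the segments $[x,x']$ and $[y,y']$ are disjoint. Let $\mathcal C_x$ and $\mathcal C_y$ be the sets of cells meeting these segments. Put $N=N(\eta)$ and $\delta=2\sqrt d\,2^{-K}$. Almost surely, for all large $K$:

- $\mathcal C_x$ and $\mathcal C_y$ lie in $\mathcal B(0,2^{K-3})$ and are more than $2\delta$ apart;
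- every ball of radius $2^{K-5}$ in $\Lambda_K$ contains a point of $\eta$, by the Borel–Cantelli lemma.

Call two cells adjacent if their closures meet, equality being allowed. Take adjacent $a,a'\in\mathcal C_x$ and adjacent $b,b'\in\mathcal C_y$. Consider any configuration $\omega$ with counts
$$N'=(m+1)(N+e_{a'}+e_{b'}),$$
and add some points in $a$ and some in $b$.

Each old or new point in $\Lambda_K$ has at least $m$ other points of $\omega$ within distance $\delta$. Its score therefore cannot depend on both sets of added points.

For a point $t\notin\Lambda_K$, the ball $\mathcal B(2^{K-2}t/|t|,2^{K-5})$ meets a cell containing more than $m$ points of $\omega$. For large $K$ these are all closer to $t$ than any added point, so the score of $t$ is unchanged.

The effects of the two additions on $H$ are thus additive, and (4) gives
$$\nabla_a\nabla_bg_K(N')=\nabla_a^2\nabla_b^2g_K(N')=0.\tag{22}$$
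By (8), for $\nu$-almost all $s$ and all such $a,a',b,b'$,
$$(s_a-1)s_{a'}\,(s_b-1)s_{b'}\,s^N=0.\tag{23}$$

Let $a_0,b_0$ be the cells of $x,y$. If $s^N>0$ and $s_{a_0}\ne1$, there are adjacent $a,a'\in\mathcal C_x$ with $(s_a-1)s_{a'}\ne0$. When $s_{a_0}>0$, take $a=a'=a_0$. Otherwise follow the segment towards the cell of $x'$, where $s$ is positive, and take the first passage from zero to a positive value. The same argument applies to $b_0$. Hence (23) gives
$$(s_{a_0}-1)(s_{b_0}-1)s^N=0\quad\nu\text{-a.e.}$$

Now (22) and (7), with $a=a'=a_0$ and $b=b'=b_0$, give $\Sigma_{a_0b_0}=0$. Another use of (7) gives $\nabla_{a_0}\nabla_{b_0}g_K(N)=0$. By (5) and Appendix Lemma 3, $\sigma=0$.

(b) Let $\xi(x,\omega)$ be the integral of $\chi(|t-x|)$ over the Voronoi cell of $x$, and let $\rho$ be twice the largest distance from $x$ to a point of that cell. Set $\xi=0$ for unbounded cells. Then (S1) and (S2) hold, and $T_n=n\int\chi(|Y_n^*(t)|)\,dt$. Differences of $H$ coincide with those of
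$$\int_{(0,\infty)}\int1\{\omega\cap\mathcal B(t,b)=\emptyset\}\,dt\,d\chi(b),$$
so (21) applies. Moreover, $\nabla_x\nabla_yH(\eta)$ is the same integral over the empty balls that contain both $x$ and $y$. It is not almost everywhere zero, so $\sigma>0$.

(c) Take $\xi(x,\omega)=\sum_{y\in\omega\setminus\{x\}}\kappa(x-y)$. Then $\nabla_x\nabla_yH=2\kappa(x-y)$, so $\sigma>0$. If $f$ is the difference of the intensities of $A$ and $B$, then
$$\Gamma=2\iint\kappa(x-y)f(x)f(y)\,dx\,dy.$$
These $f$ range over all compactly supported dyadic step functions, which are dense in $L^2$. Plancherel's theorem and Theorem 1 complete the proof. ■

### Proof of Theorem 4.

Put $n_1=n+1$.

*The power of Greenwood's test.* Take any sequence $P_n\in\mathcal A_n(c)$, and write $X_i=Q(U_i)$ with $U_i$ uniform. Let $\delta=\sum_j\gamma_j$. Let $\mu$ be the measure that puts mass $\gamma_j$ at the value of $F$ on the $j$th gap.

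Let $D_i$ be the spacings of the $U_i$, and let $\mu_i$ be the $\mu$-mass of the $i$th closed spacing interval. Almost surely, the spacings of the $X_i$ are $(1-\delta)D_i+\mu_i$. Put
$$S=\sum_i\mu_i^2,\qquad e=\sum_iD_i\mu_i-\frac{2\delta}{n_1}.$$
Expanding the squares gives
$$M_n(X)=(1-\delta)^2M_n(U)+n_1^{3/2}\Big(\frac S2-\frac{\delta^2}{n_1}+(1-\delta)e\Big).\tag{24}$$
Here $S\ge2\Delta(P_n)\ge2cn^{-3/2}$. By Cauchy–Schwarz, $\delta^2\le2(k_n+1)\Delta(P_n)$, so $\delta^2/n_1=o(S)$.

We show next that $e=o_P(S)$. Divide $[0,1]$ into $n$ equal bins, and let $S_0$ be the sum of their squared $\mu$-masses. Let $D_*$ be the largest spacing and $N_*$ the largest bin count. Cauchy–Schwarz on the common refinement of the two partitions gives
$$S\le(nD_*+2)S_0,\qquad S_0\le(N_*+1)S.$$

The spacing that covers $u$ has mean length $(2-u^{n_1}-(1-u)^{n_1})/n_1$. Therefore
$$|\mathbb Ee|=\frac1{n_1}\int\big(u^{n_1}+(1-u)^{n_1}\big)\,d\mu\le\frac{C\sqrt{S_0}}n.$$
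Deleting the $i$th order statistic changes $e$ by $D_i\mu_{i+1}+D_{i+1}\mu_i$. By Efron–Stein and the bound $\Pr\{D_*>x\}\le n_1e^{-nx}$,
$$\operatorname{Var}e\le4\,\mathbb E[D_*^2S]\le CS_0n^{-2}\log^3n.$$
Since $N_*=O_P(\log n)$, we get $e=O_P(n^{-1}\sqrt S\log^2n)=o_P(S)$.

The last term of (24) is thus at least $(1-o_P(1))\,n^{3/2}\Delta(P_n)$. Along a subsequence where $n^{3/2}\Delta(P_n)\to\infty$, the power tends to one. Along one where this quantity is bounded, $\delta\to0$ and the lower limit of the power is at least $\Phi(c-z)$.

*The bound for all tests.* Fix $L,t>0$. Consider a Poisson process of intervals $(a,b)\subset[0,1]$ with $b-a\le L/n_1$, of intensity $tn_1^{3/2}\,da\,db$. Take an independent uniform sample, and condition on the event that no observation is covered.

Given the intervals, the sample is then i.i.d. uniform on the uncovered set. Its marginal law is therefore a mixture of uniform laws on unions of intervals. The Poisson void probability shows that the likelihood ratio of this mixture is proportional to
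$$\exp\Big(tn_1^{-1/2}\sum_if_L(n_1D_{n,i})\Big),\qquad f_L(y)=\int_0^L(y-b)_+\,db=\frac{y^2-(y-L)_+^2}2.$$

Let $E$ be standard exponential. By the central limit theorem for spacings (Le Cam (1958)),
$$M_{n,L}=n_1^{-1/2}\sum_i\big(f_L(n_1D_{n,i})-\mathbb Ef_L(E)\big)\Rightarrow N(0,\sigma_L^2)$$
under the null, where $\sigma_L^2=\operatorname{Var}f_L(E)-\operatorname{Cov}(f_L(E),E)^2$. The same theorem applied to $f_L(y)-y^2/2$ shows that the limiting variance of $M_{n,L}-M_n$ tends to zero as $L\to\infty$. In particular $\sigma_L\to1$.

We have $0\le f_L(y+y')-f_L(y)-f_L(y')\le L^2/2$. The bounded differences inequality therefore bounds every exponential moment of $M_{n,L}$, uniformly in $n$. Hence the log likelihood ratio is
$$tM_{n,L}-\tfrac12t^2\sigma_L^2+o(1),$$
and the mixture is contiguous to the null.

Given the sample, the intervals form the original Poisson process restricted to empty intervals. Their number is $O_P(\sqrt n)$, so it is less than $k_n$ with probability tending to one. Consider $\frac12n_1^{3/2}$ times the sum of their squared lengths. Its conditional variance is $O(n^{-1/2})$, and its conditional mean is
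$$\frac t{n_1}\sum_i\int_0^L\frac{b^2}2(n_1D_{n,i}-b)_+\,db\ \longrightarrow\ t\beta_L,\qquad\beta_L=\int_0^L\frac{b^2}2e^{-b}\,db.$$
The convergence is in probability, by the law of large numbers for spacings and contiguity.

The expected number of overlapping pairs of intervals is $O(1)$. Merging them changes the sum of squared lengths by $O_P(n^{-2})$. Thus $n^{3/2}\Delta(P)\to t\beta_L$ in prior probability.

Take $t=(c+1/L)/\beta_L$ and let $L=L_n\to\infty$ sufficiently slowly. Since $\beta_L\to1$, we obtain priors with
$$\pi_n(\mathcal A_n(c))\to1,\qquad\log\frac{d\mathbb P_{\pi_n}}{d\mathbb P_0}=cM_n-\frac{c^2}2+o_{\mathbb P_0}(1).$$
By the Neyman–Pearson lemma, no test of asymptotic level $\alpha$ has limiting power above $\Phi(c-z)$ under this mixture. This proves the bound. If $\psi_n$ attains it, the computation (19) gives $\mathbb E_0|\psi_n-1\{M_n>z\}|\to0$. ■
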